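\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\avg}{\text{avg}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\RN}{RN}
\DeclareMathOperator{\sgn}{sgn}

\title{Breakdown and Persistence of Globally Attracting Fixed Points in\\Deep Neural Networks With Non-Gaussian Preactivations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a wide random network, the similarity between two inputs settles with depth at a value that does not depend on the inputs. Joudaki and Hofmann proved this for every nonlinear activation when the preactivations are Gaussian. In this paper, we ask how far their theorem extends to other i.i.d.\ weights. We first show that Gaussianity is necessary among preactivation laws with finite variance and a density: for every other such law, however close to Gaussian, some two-valued activation makes an RMS-normalized network remember its input at all depths. For sparse ternary weights, we construct a smooth, norm-preserving activation whose kernel sequences follow \emph{every} sequence in $[-1,1]$ to a prescribed accuracy. Along a subsequence of widths, this also happens for a fixed weight law under any moment condition weaker than finite variance. In contrast, the theorem survives for all symmetric stable weights and all activations with the natural moment, although the state of the recursion becomes infinite-dimensional. The proof replaces the Hermite expansion with a Mellin expansion, which turns the kernel map into the generating functional of a branching process.
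\end{abstract}

\section{Introduction}
A standard way to understand a deep network at initialization is to follow the inner product of two representations from layer to layer. At infinite width, this kernel sequence is deterministic, and its limit describes the bias of the architecture towards aligned or orthogonal representations.

\citet{jh} gave a global description of this limit. For every nonlinear, suitably normalized activation, there is a value $\rho^*\in[0,1]$ that attracts every initial similarity in $(-1,1)$. Convergence is exponential, except in a critical case where the error at depth $\ell$ is $O(1/\ell)$. They emphasize two kinds of generality. The activation need not be continuous, and the weights need only be i.i.d.\ with mean zero and unit variance, because the central limit theorem then makes the preactivations Gaussian.

Sparse weights, weights with rare outliers, and heavy-tailed weights are also i.i.d., but their preactivations are not Gaussian. The Hermite expansion no longer applies to them, which leaves the conclusion undecided: \emph{Is global attraction a consequence of independent centered weights, or is it a property of the Gaussian law?} This paper shows that it is neither. It is destroyed by arbitrarily small non-Gaussian perturbations of finite variance, and it holds throughout the family of symmetric stable laws.

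\textbf{Contributions:}
\begin{itemize}
\item We prove that the Gaussian is the only limiting preactivation law with finite variance and a density for which global attraction holds for all activations (Theorem~\ref{thm:necessary}).
\item We construct a network whose kernel sequences approximate every sequence, uniformly in depth (Theorem~\ref{thm:any}). It follows that the second moment assumption on the weights cannot be relaxed by any unbounded factor (Corollary~\ref{cor:moment}).
\item We prove global attraction, with the same orders of convergence as in the Gaussian case, for symmetric $\alpha$-stable weights and every activation with a finite $\alpha$-th moment (Theorem~\ref{thm:stable}). Symmetry cannot be weakened to mean zero (Proposition~\ref{prop:skew}).
\end{itemize}

\section{Related works}
The Gaussian kernel recursion was developed by \citet{poole}, \citet{daniely} and \citet{schoenholz}. \citet{liang} interpreted the kernel map as the generating function of a Galton--Watson process, an idea that we carry over to stable weights. Global convergence is the subject of \citet{jh} and, more recently, of \citet{combette}. These works all concern Gaussian preactivations.

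Heavy-tailed weights were proposed by \citet{neal}. Their infinite-width limit, including the recursion for several inputs, was established by \citet{favaro} and \citet{jung} at fixed depth. Work on large depth has focused on the scale of one input and on the growth of infinitesimal perturbations \citep{qu,xie,levy}. To our knowledge, convergence of the two-input recursion for general activations and arbitrary pairs of inputs has not been proved.

Sparse networks are related to the annealed approximation for random automata \citep{derrida}, where the density of active nodes can evolve chaotically \citep{andrecut}. Theorem~\ref{thm:any} produces such behavior although each neuron sees only one sum with symmetric random signs and the norm stays constant. Its last step is the classical interval covering argument of one-dimensional dynamics. Finally, our recursion is a bivariate distributional recursion in the sense of \citet{aldous}. Their theory gives convergence from the independent coupling, whereas Theorem~\ref{thm:stable} requires convergence from all nondegenerate couplings.

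\section{Preliminaries}
We write $\langle x,y\rangle_\avg=\frac1d\sum_i x_iy_i$ and $u^{\langle p\rangle}=|u|^p\sgn u$. The weight matrices $W^\ell\in\R^{d\times d}$ have i.i.d.\ entries, are independent across layers, and include the scaling with the width. An \emph{ensemble} specifies a symmetric law for the entries, for each $d$ in an infinite set, such that the row sum $\sum_j W^\ell_{1j}$ converges in law to a random variable $L$. This limit is symmetric and infinitely divisible \citep{sato}, so that
\begin{align*}
\E e^{itL}=e^{-\psi(t)},&&\psi(t)=\frac{\sigma^2t^2}{2}+\int(1-\cos tw)\,\nu(dw),
\end{align*}
for a L\'evy measure $\nu$. It is Gaussian exactly when $\nu=0$. The setting of \citet{jh} is that of entries $w/\sqrt d$, where $w$ has a fixed law with unit variance, and it gives $L\sim\mathcal N(0,1)$.

We consider the multilayer perceptron with $h^0(x)=x$ and
\begin{align}\label{eq:net}
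h^\ell(x)=\RN_\alpha\big(\phi(W^\ell h^{\ell-1}(x))\big),&&\RN_\alpha(z)=\frac{z}{(\frac1d\sum_i|z_i|^\alpha)^{1/\alpha}},\quad \RN_\alpha(0)=0.
\end{align}
Its kernel at layer $\ell$ is $\langle h^\ell(x)^{\langle\alpha/2\rangle},h^\ell(y)^{\langle\alpha/2\rangle}\rangle_\avg\in[-1,1]$. We take $\alpha=2$ unless the weights are $\alpha$-stable. For $\alpha=2$, the kernel is the usual inner product, and \eqref{eq:net} is the RMS-normalized network covered by Theorem~1 and Proposition~3 of \citet{jh}.

\section{The mean-field regime}
When $L$ is not Gaussian, the kernel at one layer does not determine the kernel at the next. We must instead follow the joint law of the values that a neuron takes on the two inputs.

\begin{definition}\label{def:map}
Let $\cP_\alpha$ be the set of laws of pairs $(U,V)$ with $\E|U|^\alpha=\E|V|^\alpha=1$. The \emph{preactivations} $(X,Y)$ of $\mu\in\cP_\alpha$ and the \emph{layer map} $\K$ are given by
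\begin{align*}
\E e^{i(sX+tY)}=e^{-\E\psi(sU+tV)},&&
\K\mu=\text{law of }\left(\frac{\phi(X)}{(\E|\phi(X)|^\alpha)^{1/\alpha}},\frac{\phi(Y)}{(\E|\phi(Y)|^\alpha)^{1/\alpha}}\right).
\end{align*}
The \emph{kernel sequence} of an input law $\mu_0$ is $\rho_\ell=\int(uv)^{\langle\alpha/2\rangle}d\mu_\ell$, where $\mu_\ell=\K^\ell\mu_0$.
\end{definition}

The following standard statement connects this recursion to wide networks; compare \citet{favaro} and \citet{jung}. All proofs are in Section~\ref{sec:proofs}.

\begin{proposition}\label{prop:mf}
Suppose that the inputs have uniformly bounded entries and that the empirical law of the pairs $(x_i,y_i)$ converges to $\mu_0\in\cP_\alpha$ as $d\to\infty$. Suppose that $\phi$ is bounded and that, at each step of the recursion, it is almost surely continuous at $X$ and $Y$ and the denominators are positive. Then, for each $\ell$, the kernel of \eqref{eq:net} converges in probability to $\rho_\ell$. If all denominators equal $1$, the same holds without normalization layers.
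\end{proposition}

\section{Breakdown of global attraction}
In this section $\alpha=2$, and all examples satisfy the hypotheses of Proposition~\ref{prop:mf}.

\subsection{Gaussian preactivations are necessary}

\begin{theorem}\label{thm:necessary}
Suppose that $L$ has finite variance, has a density on $\R\setminus\{0\}$, and is not Gaussian. For every $\epsilon>0$, there are a piecewise constant activation with two positive values and two finitely supported input laws, both with $\rho_0=0$, such that:
\begin{enumerate}
\item the first law has $\rho_\ell\ge1-\epsilon$ for all even $\ell\ge2$;
\item the second law has $\rho_\ell\le\epsilon$ for all $\ell$.
\end{enumerate}
In particular, the kernel has no globally attracting fixed point.
\end{theorem}

\paragraph{Implications.}
Together with the theorem of \citet{jh}, this characterizes the Gaussian among limits with finite variance and a density. There is no tolerance for small deviations. For example, add to each $\mathcal N(0,(1-\gamma)/d)$ weight a random sign with probability $\gamma/d$. The entries are i.i.d.\ and symmetric with variance $1/d$, and on average at most a fraction $\gamma$ of the rows is modified. Theorem~\ref{thm:necessary} applies for every $\gamma\in(0,1)$. It also applies to Gaussian matrices that are pruned at random to a constant expected number of entries per row and then rescaled.

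The mechanism is a feedback through the normalization layer. A representation with entries of similar size produces preactivations with heavier tails than a Gaussian. The activation responds to these tails with rare spikes, which take almost all of the energy. A spiky representation produces much lighter tails at the same threshold, so the next layer is flat again. Each input thus oscillates with period two, and the network remembers its phase. The oscillation does not require a finely tuned input: the proof gives two intervals of states that the layer map exchanges.

\subsection{Arbitrary kernel sequences}
The failure can be far more severe than an oscillation. In the \emph{ternary ensemble of degree $n$}, each weight equals $n^{-1/2}$ or $-n^{-1/2}$ with probability $n/(2d)$ each, and is zero otherwise. Its variance is again $1/d$.

\begin{theorem}\label{thm:any}
For every $\epsilon>0$ and every sufficiently large integer $n$, there is a smooth activation satisfying
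\begin{align}\label{eq:norm}
\phi(z)^2+\phi(-z)^2=2\qquad\text{for all }z
\end{align}
with the following property in the ternary ensemble of degree $n$. For every sequence $r_0,r_1,\dots$ in $[-1,1]$, there is a finitely supported input law such that
\begin{align*}
|\rho_\ell-r_\ell|\le\epsilon\qquad\text{for all }\ell\ge0.
\end{align*}
\end{theorem}

\paragraph{Implications.}
One activation serves all target sequences, and only the inputs change. By \eqref{eq:norm}, we have $\E\phi(X)^2=1$ for every symmetric $X$. Hence the norms equal $1$ at every layer, and the theorem holds with or without normalization. With Gaussian weights, the same activation has a globally attracting fixed point. A variant of the construction keeps the kernel near $-1$ for a whole range of inputs (Remark~\ref{rem:negative}), whereas a Gaussian limit $\rho^*$ is never negative.

The shape of the ternary law depends on the width. For a single rescaled law, finite variance forces $L$ to be Gaussian, and the next corollary shows that no weaker moment condition suffices.

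\begin{corollary}\label{cor:moment}
Let $g:[0,\infty)\to[1,\infty)$ tend to infinity. There is a symmetric random variable $w$ with $\E[w^2/g(|w|)]<\infty$ such that, for every $\epsilon>0$, the conclusion of Theorem~\ref{thm:any} holds for rescaled i.i.d.\ copies of $w$ along a suitable sequence of widths.
\end{corollary}

\section{Mellin expansion of activation functions}
If a single rescaled symmetric law has a nonzero limit $L$ along \emph{all} widths, then $L$ is Gaussian or stable. We now turn to the second case. Fix $\alpha\in(0,2)$ and let $\psi(t)=|t|^\alpha$, so that $\nu(dw)$ is a multiple of $|w|^{-1-\alpha}dw$. For every $\mu\in\cP_\alpha$, both $X$ and $Y$ then have the law of $L$. We assume only that $\phi$ is measurable and $\E|\phi(L)|^\alpha=1$.

Hermite polynomials are not square-integrable under this law. We use instead the scale invariance of $\nu$, which suggests Fourier analysis on the multiplicative group $\R^*=\R\setminus\{0\}$ with Haar measure $|w|^\alpha\nu(dw)$. Its characters are $\chi_\theta(u)=|u|^{i\xi}(\sgn u)^j$, indexed by $\theta=(\xi,j)\in\Theta=\R\times\{0,1\}$. We give $\Theta$ the dual Haar measure and call $\theta$ \emph{odd} if $j=1$.

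\begin{definition}
Let $g_\theta(u)=|u|^{\alpha/2}\chi_\theta(u)$, with $g_\theta(0)=0$. The \emph{kernel profile} of $\mu\in\cP_\alpha$ is the function
\begin{align*}
R_\mu(\theta)=\E\, g_\theta(U)\overline{g_\theta(V)}.
\end{align*}
\end{definition}

Put $\theta_0=(0,0)$ and $\theta_1=(0,1)$. The kernel is $R_\mu(\theta_1)$, and
\begin{align}\label{eq:dom}
|R_\mu(\theta)|\le R_\mu(\theta_0)\le1\qquad\text{for all }\theta.
\end{align}

\begin{definition}
Given $f:\R\to\mathbb C$ with $\E|f(L)|^2<\infty$, let $F(t)=\E f(L+t)$ and
\begin{align*}
f_k(t_1,\dots,t_k)=\sum_{I\subseteq\{1,\dots,k\}}(-1)^{k-|I|}F\Big(\sum_{i\in I}t_i\Big).
\end{align*}
The \emph{Mellin coefficient} $c_k[f]\in L^2(\Theta^k)$ is the Fourier--Plancherel transform of $(k!)^{-1/2}f_k(t)\prod_i|t_i|^{-\alpha/2}$ on $(\R^*)^k$. For $k=0$, it is the number $\E f(L)$.
\end{definition}

The following lemma plays the role of Mehler's formula.

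\begin{lemma}\label{lem:mehler}
The Mellin coefficients are well defined and $\sum_k\|c_k[f]\|^2=\E|f(L)|^2$. For every $\mu\in\cP_\alpha$ and all square-integrable $f,\tilde f$,
\begin{align*}
\E f(X)\overline{\tilde f(Y)}=\sum_{k=0}^\infty\int_{\Theta^k}c_k[f](\vartheta)\,\overline{c_k[\tilde f](\vartheta)}\,\prod_{i=1}^kR_\mu(\vartheta_i)\,d\vartheta.
\end{align*}
\end{lemma}

Taking $f=\tilde f=g_\theta\circ\phi$, which has unit norm, gives a closed recursion.

\begin{corollary}\label{cor:branch}
We have $R_{\K\mu}=\kappa(R_\mu)$, where the kernel map is
\begin{align*}
\kappa(R)(\theta)=\sum_{k=0}^\infty\int_{\Theta^k}\big|c_k[g_\theta\circ\phi](\vartheta)\big|^2\prod_{i=1}^kR(\vartheta_i)\,d\vartheta.
\end{align*}
\end{corollary}

This is the counterpart of the Gaussian formula $\kappa(\rho)=\sum_kc_k^2\rho^k$. Its coefficients are nonnegative with total mass one. They define a branching process in which an individual of type $\theta$ has $k$ children of types $\vartheta$ with density $|c_k[g_\theta\circ\phi](\vartheta)|^2$. The iterate $\kappa^\ell(R)(\theta)$ is the expected product of $R$ over generation $\ell$, starting from one individual of type $\theta$.

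\section{Convergence of the kernel with stable weights}

\begin{theorem}\label{thm:stable}
Let $\psi(t)=|t|^\alpha$ with $0<\alpha<2$, and let $\phi$ be measurable with $\E|\phi(L)|^\alpha=1$. There is a fixed point $\mu^*$ of $\K$ such that $\mu_\ell\to\mu^*$ weakly for every $\mu_0\in\cP_\alpha$ with $\rho_0\in(-1,1)$. Its kernel $\rho^*$ lies in $[0,1]$, and we have the following rates.
\begin{enumerate}
\item If $\rho^*<1$, then $|\rho_\ell-\rho^*|\le C\lambda^\ell$, where $\lambda<1$ depends only on $\alpha$ and $\phi$, and $C$ may also depend on $\mu_0$.
\item If $\rho^*=1$, then $|\rho_\ell-1|\le C/\ell$, where $C$ depends only on $\alpha$ and $\phi$.
\end{enumerate}
\end{theorem}

\paragraph{Implications.}
The network forgets the entire joint law of its two inputs, with no assumption of smoothness or monotonicity on $\phi$. In particular, if $\E\phi(L)^2<\infty$, the ordinary inner product also has a limit that does not depend on the inputs. Odd activations such as $\tanh$ have $\rho^*=0$, because they preserve invariance under $(U,V)\mapsto(-U,V)$. By Proposition~\ref{prop:mf}, for bounded continuous activations the theorem covers every symmetric weight law attracted to a stable law. Irregular tails are thus essential to Corollary~\ref{cor:moment}.

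In the Gaussian theory, the weights need only be centered. For stable weights this is not enough.

\begin{proposition}\label{prop:skew}
For every $\epsilon>0$, there are $\alpha\in(1,2)$, an $\alpha$-stable variable $w$ with mean zero, and a square wave $\phi$ with values $\pm1$ that have the following property. Let the weights be i.i.d.\ copies of $d^{-1/\alpha}w$. For every sequence $(r_\ell)$ in $[-1,1]$, there are inputs $x,y\in\{\pm1\}^d$ such that, for each $\ell$, we have $|\langle h^\ell(x),h^\ell(y)\rangle_\avg-r_\ell|\le\epsilon$ with probability tending to one as $d\to\infty$.
\end{proposition}

\section{Discussion}
Our results suggest that the property behind global attraction is stability of the preactivation law. For Gaussian and symmetric stable weights, the law of a preactivation depends on the previous layer only through one norm, which normalization removes. In our examples, some other feature of a single representation passes through the weights, and the activation turns this feature into memory.

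Several limits of these results should be noted. The activations in our examples are designed for the purpose, and we make no claim that common activations behave in this way. Theorem~\ref{thm:necessary} does not cover limits with a singular part away from zero, of which Theorem~\ref{thm:any} treats one family. Theorem~\ref{thm:stable} excludes ReLU, whose $\alpha$-th moment is infinite and which requires a different scaling \citep{favarorelu}. Finally, as in \citet{jh}, the width tends to infinity before the depth. It would be interesting to know whether monotone activations restore global attraction for all symmetric ensembles.

\appendix
\setcounter{lemma}{0}
\renewcommand{\thelemma}{S.\arabic{lemma}}
\renewcommand{\theremark}{S.\arabic{remark}}

\section{Supplementary lemmas and proofs}\label{sec:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:mf}]
Let $\hat w_d$ be the characteristic function of one weight, which is real. Since $\hat w_d^{\,d}\to e^{-\psi}$ locally uniformly, we have $d\log\hat w_d\to-\psi$ locally uniformly. Given a layer with entries $(u_j,v_j)$, the next preactivation pairs are i.i.d.\ with characteristic function $\prod_j\hat w_d(su_j+tv_j)$. If the entries are bounded and their empirical law tends to $\mu_\ell$, this product tends to $\exp(-\int\psi(su+tv)\,d\mu_\ell)$. By the continuous mapping theorem and Chebyshev's inequality, the empirical law after the activation tends in probability to the law of $(\phi(X),\phi(Y))$. The normalizing factors therefore tend to the denominators of Definition~\ref{def:map}. The new entries are bounded with probability tending to one, and their empirical law tends to $\mu_{\ell+1}$. Induction on $\ell$ finishes the proof.
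\end{proof}

\subsection{Proof of Theorem~\ref{thm:necessary}}
Write $L=\sigma G+J$, where $G$ is standard Gaussian and $J$ is the independent jump part. Let $\bar F(t)=\Pp(|J|>t)$. Fix $a\in(0,1)$ with $3\sqrt a\le\epsilon$.

\paragraph{Step 1: A tail comparison.}
We claim that there are $r>0$ and $b\ge1/a$ such that
\begin{align}\label{eq:tail}
b\,Q_B<a\,Q_A,&&Q_A:=\tfrac12\bar F(2r),&&Q_B:=\Pp(|\sigma G|>r/2)+\bar F(\sqrt b\,r/2).
\end{align}
Choose $w_0>0$ with $\nu(|w|>w_0)>0$. We have $J>t$ if there are exactly $\lceil t/w_0\rceil$ jumps of modulus above $w_0$, all are positive, and the symmetric remainder is nonnegative. Hence $\bar F(t)\ge e^{-Ct\log t}$ for large $t$.

Let $\tau(t)=t^2\bar F(t)>0$, $\eta=a/64$ and $M=2/\eta$. There are arbitrarily large $t$ for which some $t'\in[t^2,t^M]$ has $\tau(t')\le\eta\tau(t)$. Otherwise, for some $t_0>1$ and $t_k=t_0^{M^k}$, induction gives $\tau\ge\eta^{k+1}\tau(t_0)$ on $[t_k^2,t_{k+1}]$. Then
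\begin{align*}
\tfrac12\E J^2=\int_0^\infty\tau(t)\frac{dt}t\ge\eta^{k+1}\tau(t_0)(M-2)M^k\log t_0\longrightarrow\infty,
\end{align*}
contrary to the finite variance of $L$. For such $t$ and $t'$, put $r=t/2$ and $b=16(t'/t)^2\in[16t^2,16t^{2M}]$. We obtain
\begin{align*}
b\,\bar F(\sqrt b\,r/2)=16\,\tau(t')/t^2\le\tfrac a4\bar F(t).
\end{align*}
For large $t$, the Gaussian tail bound and $\bar F(t)\ge e^{-Ct\log t}$ also give $b\,\Pp(|\sigma G|>t/4)<\frac a4\bar F(t)$. This proves \eqref{eq:tail}.

Choose $\Lambda$ with $\Lambda Q_A>b$ and $\Lambda Q_B<a$, and define
\begin{align*}
Q(\beta)=\Pp\big(|\sigma G+J/\sqrt{1+\beta}|>r\big),&&A=[0,a],&&B=[b,2\Lambda].
\end{align*}
The symmetry of $G$ gives $Q\ge Q_A$ on $A$, and the union bound gives $Q\le Q_B$ on $B$. Therefore, every nonnegative function that is uniformly close enough to $\Lambda Q$ maps $A$ into $B$ and $B$ into $A$.

\paragraph{Step 2: The activation.}
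For parameters $H\ge2\sqrt\Lambda$ and $\omega>0$, let $\phi=H$ on
\begin{align*}
S=\big\{z:\ |z|>r,\ \ \omega z\bmod1\in[0,\Lambda/H^2]\big\},
\end{align*}
and $\phi=1$ elsewhere. We say that $U$ is in \emph{state} $\beta\in[0,2\Lambda]$ if $|U|=H/s$ with probability $\pi=\beta/H^2$ and $|U|=1/s$ otherwise, where $s^2=1-\pi+\beta$. Its preactivation $X_\beta$ has characteristic exponent
\begin{align}\label{eq:exp}
(1-\pi)\,\psi(t/s)+\pi\,\psi(Ht/s),
\end{align}
and the state at the next layer is $T(\beta)=H^2\,\Pp(X_\beta\in S)$.

First fix $H$ and let $\omega\to\infty$. Put $p_0=\Pp(L=0)$. By the Riemann--Lebesgue lemma, $e^{-\psi(t)}\to p_0$ as $|t|\to\infty$. By \eqref{eq:exp}, the characteristic function of $X_\beta$ has the same limit, uniformly in $\beta$. In particular, the measure $\lambda_\beta=\text{law}(X_\beta)-p_0\delta_0$ has a Fourier transform that vanishes at infinity, so it has no atoms. Thus $\phi$ is almost surely continuous at $X_\beta$. Moreover, if $\beta_\omega\to\beta$, computing Fourier transforms on $\R\times(\R/\Z)$ shows that
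\begin{align*}
\text{law}\big(X_{\beta_\omega},\ \omega X_{\beta_\omega}\bmod1\big)\longrightarrow p_0\,\delta_{(0,0)}+\lambda_\beta\otimes\text{Uniform}.
\end{align*}
It follows that $T(\beta)\to\Lambda\,\Pp(|X_\beta|>r)$, uniformly on $[0,2\Lambda]$.

Now let $H\to\infty$. Since $\psi(t)/t^2\to\sigma^2/2$ as $|t|\to\infty$, the exponent \eqref{eq:exp} tends to that of $\sigma G+J/\sqrt{1+\beta}$, uniformly in $\beta$. This variable has no atom at $\pm r$, so $\Pp(|X_\beta|>r)\to Q(\beta)$ uniformly. We may therefore choose $H$ with $2\Lambda/H^2\le a$, and then $\omega$, such that $T(A)\subseteq B$ and $T(B)\subseteq A$.

\paragraph{Step 3: The kernel.}
From the first layer on, $U$ and $V$ are positive. If both states lie in $A$, then $U,V\ge(1+a)^{-1/2}$, so $\E UV\ge1-a$. Suppose instead that $U$ has its state in $A$, with normalizing factor $s\ge1$, and $V$ has its state in $B$. Then $\E(U-1/s)^2\le a$ and $\E V\le b^{-1/2}+\sqrt{2\Lambda}/H\le2\sqrt a$. By the Cauchy--Schwarz inequality,
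\begin{align*}
\E UV\le\E V/s+\sqrt a\le3\sqrt a.
\end{align*}
For the input laws, take $U$ and $V$ independent and symmetric, in states $(0,0)$ for the first law and $(0,b)$ for the second. In the first case, both states lie in $A$ at every even layer. In the second, one lies in $A$ and the other in $B$ at every layer. \qed

\subsection{Proofs of Theorem~\ref{thm:any}, Corollary~\ref{cor:moment} and Proposition~\ref{prop:skew}}
Assume $\epsilon\le1$, and put $\delta=\epsilon/11$ and $E=\{t\in\R:\operatorname{dist}(t,\delta\Z)>\delta/4\}$.

\begin{lemma}\label{lem:cover}
Let $m_\ell:[0,1]\to[0,1]$ be continuous functions with $m_0(\lambda)=\lambda$. Suppose that, for all $\ell$ and $\lambda$,
\begin{align}\label{eq:cover}
m_\ell(\lambda)\in\delta\Z\implies m_{\ell+1}(\lambda)\le\delta,&&m_\ell(\lambda)\in\delta(\Z+\tfrac12)\implies m_{\ell+1}(\lambda)\ge1-\delta.
\end{align}
Then, for every sequence $(t_\ell)$ in $[0,1]$, some $\lambda$ satisfies $|m_\ell(\lambda)-t_\ell|\le2\delta$ for all $\ell$.
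\end{lemma}

\begin{proof}
Choose closed intervals $I_\ell\subseteq[\delta,1-\delta]\cap[t_\ell-2\delta,t_\ell+2\delta]$ of length $\delta$, and put $D_0=I_0$. Suppose that $m_\ell$ maps a compact interval $D_\ell$ onto $I_\ell$. Since $I_\ell$ meets both $\delta\Z$ and $\delta(\Z+\frac12)$, the image $m_{\ell+1}(D_\ell)$ contains $I_{\ell+1}$. Hence $m_{\ell+1}$ maps some compact interval $D_{\ell+1}\subseteq D_\ell$ onto $I_{\ell+1}$. Take $\lambda\in\bigcap_\ell D_\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
The idea is to give negative entries slightly different magnitudes, so that a single preactivation reveals their frequency.

\textit{Parameters.} The variable $K=\sqrt nL$ is the difference of two independent Poisson variables of mean $n/2$. Let $\eta=2\max_i\Pp(\min(|K|,n)=i)$. Then $\eta\ge1/(n+1)$, and $\eta\to0$ as $n\to\infty$ by the central limit theorem. Take $n$ so large that $1/n+\eta\le\delta^3/32$, and an integer $M\ge1$ with $\Pp(\text{Poisson}(n)>M)\le\eta/2$.

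Choose rational numbers $a_i,b_i\in(1-\delta,1+\delta)$ with $a_i^2+b_i^2=2$, for $0\le i\le n$, such that
\begin{align*}
z(k)=n^{-1/2}\Big(k_*+\sum_{i=0}^n(k_ia_i+k_i'b_i)\Big),\qquad k=\big(k_*,(k_i,k_i')_i\big)\in\Z^{2n+3},
\end{align*}
is injective on the box $\|k\|_\infty\le M$. This is possible because rational points are dense on the circle $a^2+b^2=2$, and each of the finitely many forbidden relations holds only on the zero set of a nonzero trigonometric polynomial in the angles. The range of $z$ is a discrete subgroup of $\R$.

\textit{The activation.} Define two even functions of $k$ by
\begin{align*}
\hat m(k)=\frac1n\sum_i(k_i^2+k_i'^2),&&\iota(k)=\min\Big(\Big|k_*+\sum_i(k_i+k_i')\Big|,\ n\Big).
\end{align*}
If $k$ lies in the box and $\hat m(k)\in E$, then $z(k)\ne0$. In this case, set $\phi(z(k))=-a_{\iota(k)}$ if $z(k)>0$, and $\phi(z(k))=-b_{\iota(k)}$ if $z(k)<0$. Set $\phi=1$ on the rest of the subgroup. These values satisfy \eqref{eq:norm}. Extend them by writing $(\phi(t),\phi(-t))=\sqrt2(\cos\zeta(t),\sin\zeta(t))$ for $t\ge0$, where $\zeta$ is a smooth interpolant equal to $\pi/4$ near zero.

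\textit{One layer.} Call the law of $U$ admissible if
\begin{align*}
\Pp(U=-a_i)=\Pp(U=-b_i)=p_i/2,&&p_i\le\eta,&&\Pp(U=1)=1-m,&&m=\sum_ip_i.
\end{align*}
Then $\E U^2=1$, and the preactivation has the law of $z(k)$ for a random vector $k$ with independent coordinates. Each coordinate is a difference of two i.i.d.\ Poisson variables. The variance is $n(1-m)$ for $k_*$ and $np_i/2$ for $k_i$ and $k_i'$. The sum of the coordinates has the law of $K$, and $k$ leaves the box with probability at most $\eta/2$. Consequently, $\Pp(\phi(z(k))\in\{-a_i,-b_i\})\le\eta$. The two values are equally likely by symmetry, so the next law is admissible. It depends continuously on $(p_i)$.

The square of a coordinate of variance $v$ has variance $v+2v^2$. Hence
\begin{align*}
\E\hat m(k)=m,&&\operatorname{Var}\hat m(k)=\frac mn+\sum_ip_i^2\le\frac{\delta^3}{32}.
\end{align*}
By Chebyshev's inequality, with probability at least $1-\delta$, the vector $k$ lies in the box and $|\hat m(k)-m|<\delta/4$.

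\textit{All layers.} Start from $p_i=\lambda/(n+1)$, and let $m_\ell(\lambda)$ be the probability of a negative value at layer $\ell$. The last estimate proves \eqref{eq:cover}. Apply Lemma~\ref{lem:cover} with $t_\ell=(1-r_\ell)/2$ to choose the law of $U$, and with $t_\ell=0$ to choose the law of $V$. Let $\mu_0$ be any coupling of the two. At every layer,
\begin{align*}
|\E UV-\E\sgn(UV)|\le3\delta,&&|\E\sgn(UV)-\E\sgn U|\le4\delta,&&|\E\sgn U-r_\ell|\le4\delta.
\end{align*}
Thus $|\rho_\ell-r_\ell|\le11\delta=\epsilon$.
\end{proof}

\begin{remark}\label{rem:negative}
Replace $E$ with $(1/2,\infty)$. The same estimate shows that one layer maps $m\le1/4$ to $m\le\delta$, and $m\ge3/4$ to $m\ge1-\delta$. Any two admissible inputs from these respective ranges have $\rho_\ell\le-1+7\delta$ for all $\ell\ge1$.
\end{remark}

\begin{proof}[Proof of Corollary~\ref{cor:moment}]
Choose $t_k$ increasing so fast that $\sum_kk!/g(t_k)<\infty$ and that $p_k=k!/t_k^2$ satisfies $p_1\le1/2$ and $p_{k+1}\le p_k/(k+1)$. Let $w$ be symmetric with $\Pp(|w|=t_k)=p_k$ and the remaining mass at zero. Then $\E[w^2/g(|w|)]<\infty$. Given $n$, use the widths $d_k=\lceil n/p_k\rceil$ and the weights $w/(\sqrt n\,t_k)$. In one row, the number of entries of modulus $n^{-1/2}$ tends in law to $\text{Poisson}(n)$. A larger entry occurs with probability at most $d_k\sum_{j>k}p_j\to0$. The sum of the smaller entries has variance $(1+o(1))\sum_{j<k}j!/k!\to0$. The limit $L$, and hence the layer map, is that of the ternary ensemble of degree $n$.
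\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:skew}]
Let $\log\E e^{itw}=-|t|^\alpha+i\tau t^{\langle\alpha\rangle}$ with $\tau=\tan(\pi\alpha/2)$. This is the totally skewed stable law, which has mean zero for $\alpha>1$. If a fraction $m$ of the entries of a sign vector is negative, its preactivation $X_m$ satisfies, at every width,
\begin{align*}
\log\E e^{itX_m/\tau}=-|t/\tau|^\alpha+i(1-2m)|\tau|^{1-\alpha}t^{\langle\alpha\rangle}.
\end{align*}
As $\alpha\downarrow1$, we have $|\tau|\to\infty$ and $|\tau|^{1-\alpha}\to1$. Thus $(1-X_m/\tau)/2\to m$ in probability, uniformly in $m\in[0,1]$. Fix $\alpha$ such that the error is below $\delta/4$ with probability at least $1-\delta$. Let $\phi(z)=-1$ if $(1-z/\tau)/2\in E$, and $\phi(z)=1$ otherwise. The function $T(m)=\Pp(\phi(X_m)=-1)$ is continuous, and its iterates satisfy \eqref{eq:cover}. By the law of large numbers, these iterates are the limits of the fractions of negative entries. Choosing the limiting input fractions as in the proof of Theorem~\ref{thm:any} gives an error of at most $8\delta+o(1)$ in probability at each layer.
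\end{proof}

\subsection{Proof of Lemma~\ref{lem:mehler}}
The density $p$ of $L$ is continuous, unimodal, and comparable to $(1+|z|)^{-1-\alpha}$ \citep{sato}. Hence $F$ is continuous, and $f\mapsto F(t)$ is a bounded functional on $L^2(p)$ for each $t$.

We use Theorem~1.1 of \citet{lp}. For square-integrable functionals $\Phi,\Psi$ of a Poisson process with $\sigma$-finite intensity $\lambda$, it states that
\begin{align}\label{eq:fock}
\E\,\Phi\overline\Psi=\sum_{k=0}^\infty\frac1{k!}\big\langle\E D^k\Phi,\ \E D^k\Psi\big\rangle_{L^2(\lambda^k)}.
\end{align}
Here $D_y\Phi$ is the change in $\Phi$ when a point $y$ is added, and $D^k_{y_1,\dots,y_k}=D_{y_1}\cdots D_{y_k}$.

Take a Poisson process of points $(w,u,v)$ with intensity $\nu\otimes\mu$. Let $X=\sum wu$ and $Y=\sum wv$, each defined as the almost sure limit of the sum of the terms of modulus above $1/j$ as $j\to\infty$. By the exponential formula and the symmetry of $\nu$, this pair has the law in Definition~\ref{def:map}. Adding a point adds $wu$ to $X$, so
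\begin{align*}
\E D^kf(X)=f_k(w_1u_1,\dots,w_ku_k),
\end{align*}
and similarly for $\tilde f(Y)$. For $\mu=\delta_{(1,1)}$, identity \eqref{eq:fock} reads $\E|f(L)|^2=\sum_k\|f_k\|^2_{L^2(\nu^k)}/k!$. This proves the first assertion.

Now fix $u,v\in(\R^*)^k$. Multiplying the $i$-th argument of a function by $u_i$ multiplies its Fourier transform by $\chi_{\vartheta_i}(u_i)$. Plancherel's theorem therefore gives
\begin{align*}
\frac1{k!}\int f_k(wu)\overline{\tilde f_k(wv)}\,\nu^k(dw)=\int_{\Theta^k}c_k[f]\,\overline{c_k[\tilde f]}\,\prod_ig_{\vartheta_i}(u_i)\overline{g_{\vartheta_i}(v_i)}\,d\vartheta,
\end{align*}
where $wu$ and $wv$ are coordinatewise products. Both sides vanish if some $u_i$ or $v_i$ is zero. Integrate against $\mu^k$, using Fubini's theorem and $\E|UV|^{\alpha/2}\le1$, and sum over $k$. \qed

\subsection{Proof of Theorem~\ref{thm:stable}}
Let $\Pp_\theta$ be the law of the branching process of Corollary~\ref{cor:branch} started from type $\theta$, and let $N_\ell$ be the size of generation $\ell$. The offspring law is invariant under permutations of the children. It depends measurably on $\theta$, since $\theta\mapsto g_\theta\circ\phi$ is continuous in $L^2(p)$.

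Call $\mu\in\cP_\alpha$ \emph{nondegenerate} if it is not supported on a line through the origin. The only possible lines are $u=\pm v$, so nondegeneracy is equivalent to a kernel in $(-1,1)$. Below, ``constant'' means constant almost everywhere. We need three lemmas.

\begin{lemma}\label{lem:rigid}
If $\mu$ is nondegenerate, $f,\tilde f\in L^2(p)$, and $f(X)=\tilde f(Y)$ almost surely, then $f$ is constant. In particular, $R_{\K\mu}(\theta_0)<1$ for nondegenerate $\mu$, unless $|\phi|$ is constant.
\end{lemma}

\begin{proof}
Apply \eqref{eq:fock} to $\Phi=\Psi=f(X)-\tilde f(Y)$. All terms vanish, and those of orders $0,1,2$ give
\begin{align*}
F(wu+w'u')=\tilde F(wv+w'v')
\end{align*}
for almost all $w,w'$ and $\mu^2$-almost all $(u,v),(u',v')$. We may choose these two vectors to be linearly independent. Then $F(s)=\tilde F(t)$ for almost all $(s,t)$, so the continuous function $F$ is constant. Hence $f_k=0$ for $k\ge1$, and $f(L)$ has variance zero. The last assertion follows from the equality case of the Cauchy--Schwarz inequality with $f=\tilde f=|\phi|^{\alpha/2}$.
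\end{proof}

\begin{lemma}\label{lem:split}
If $|\phi|$ is not constant, then $\delta:=\inf_\theta\Pp_\theta(N_1\ge2)>0$.
\end{lemma}

\begin{proof}
Suppose that $\Pp_\theta(N_1\ge2)\to0$ along a sequence of types. The corresponding functions $f^{(n)}=g_\theta\circ\phi$ all have modulus $a=|\phi|^{\alpha/2}$. Along a subsequence, they converge weakly in $L^2(p)$ to some $f$ with $|f|\le a$.

We claim that $f_1^{(n)}\to f_1$ strongly in $L^2(\nu)$. Split each function into its parts on $\{a\le K\}$ and $\{a>K\}$. The second parts have uniformly small norm for large $K$, and $f\mapsto f_1$ is a contraction. For the first parts, the first-order differences converge pointwise and are bounded by
\begin{align*}
K\|p(\cdot-t)-p\|_{L^1}\le CK\min(1,|t|),
\end{align*}
because $p$ has bounded variation. This bound lies in $L^2(\nu)$, so dominated convergence proves the claim.

It follows that $|f_0|^2+\|f_1\|^2=\lim\Pp_\theta(N_1\le1)=1$. Since $|f|\le a$ and $\|a\|=1$, we conclude that $|f|=a$ and $f_k=0$ for $k\ge2$. The identity $f_2=0$ makes the continuous function $f_1=F-F(0)$ additive, and hence linear. The only linear function in $L^2(\nu)$ is zero. Thus $f$ is constant, and so is $a$, a contradiction.
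\end{proof}

The next lemma holds for any type space and needs no moment assumption. Its use of depth-first search in both directions follows an idea of \citet{adj}.

\begin{lemma}\label{lem:tree}
Consider a multitype branching process with permutation-invariant offspring laws. Suppose that, from every type $\theta$, it dies out almost surely and $\Pp_\theta(N_1=1)\le1-\delta$, where $\delta>0$. Then $\inf_\theta\Pp_\theta(N_\ell>0)\le C_\delta/\ell$.
\end{lemma}

\begin{proof}
Explore the tree in depth-first order, keeping a stack of the individuals whose type is known but whose children are not. For $K\ge2$, let $\pi_K(\theta)$ be the probability that the stack ever holds at least $K$ individuals. When this first happens, the subtrees of those individuals are conditionally independent, with laws determined by their types. Restart the exploration separately in $K$ of them, and repeat. The successful explorations dominate a Galton--Watson process with offspring law $\text{Binomial}(K,\inf_\theta\pi_K(\theta))$. Since the tree is finite, $\inf_\theta\pi_K(\theta)\le1/K$.

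For an individual $v$, let $y(v)$ and $o(v)$ be the total numbers of younger and older siblings of $v$ and its ancestors. When the search reaches $v$, the stack contains all $y(v)$ younger siblings. Hence the probability that some $v$ has $y(v)\ge K$ is at most $\pi_K(\theta)$. By reversing the order of children, the same holds for $o(v)$.

An individual of generation $\ell$ with $o(v)<K$ has birth ranks $(j_1,\dots,j_\ell)$ along its ancestral line with $\sum_i(j_i-1)<K$. There are at most $\binom{\ell+K}K$ such addresses. If also $y(v)<K$, at least $\ell-2K$ of its ancestors have exactly one child. For a fixed address and a fixed set of $\ell-2K$ generations, this has probability at most $(1-\delta)^{\ell-2K}$. Therefore,
\begin{align*}
\inf_\theta\Pp_\theta(N_\ell>0)\le\frac2K+\binom{\ell+K}K\binom\ell{2K}(1-\delta)^{\ell-2K}.
\end{align*}
Take $K=\lfloor c\ell\rfloor$. For small enough $c=c(\delta)>0$, the last term decays exponentially in $\ell$.
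\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
Suppose that the profiles of an orbit converge pointwise to a function $q$. By Lemma~\ref{lem:mehler} and dominated convergence, the characteristic functions of $\mu_\ell$ converge to a limit that depends only on $q$. For $\ell\ge1$, both marginals of $\mu_\ell$ equal the law of $\phi(L)$. This gives tightness and uniform integrability, so $\mu_\ell$ converges to some $\mu^*\in\cP_\alpha$ with $R_{\mu^*}=q$. Lemma~\ref{lem:mehler} then gives $\K\mu^*=\mu^*$. It therefore suffices to study profiles.

Assume first that $|\phi|$ is not constant. Start a reference orbit from a law with $UV=0$ almost surely. Its initial profile is zero, so its profile at layer $\ell$ is $1-u_\ell$, where $u_\ell(\theta)=\Pp_\theta(N_\ell>0)$. These profiles increase to the extinction probability $q=\kappa(q)$. Let $\mu^*$ be the resulting fixed point. By \eqref{eq:dom},
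\begin{align*}
u_\ell(\theta_0)=\inf_\theta u_\ell(\theta),&&0\le q(\theta)\le q(\theta_0),&&\rho^*=q(\theta_1)\ge0.
\end{align*}

\subsubsection*{Case 1: $|\phi|$ is not constant and $q(\theta_0)<1$}
Here $\rho^*<1$. Let $\gamma=\delta(1-q(\theta_0))^2$, with $\delta$ from Lemma~\ref{lem:split}, and put $b_t=q+(1-q)t$ for $t\in[0,1)$. Mark each child independently, with probability $1-q(\vartheta)$ if its type is $\vartheta$. The number $M$ of marked children satisfies $\Pp_\theta(M=0)=q(\theta)$ and $\Pp_\theta(M\ge2)\ge\gamma$. Thus
\begin{align*}
\kappa(b_t)(\theta)=\E_\theta t^M\le b_t(\theta)-\gamma t(1-t)\le b_{t'}(\theta),&&t'=t-\gamma t(1-t).
\end{align*}
The potential $t/(1-t)$, which \citet{jh} use for centered activations, contracts:
\begin{align*}
\frac{t'}{1-t'}=\frac t{1-t}\Big(1-\frac\gamma{1+\gamma t}\Big)\le\frac1{1+\gamma}\cdot\frac t{1-t}.
\end{align*}
Since $\kappa$ is monotone on functions with values in $[0,1]$, we get $\kappa^\ell(b_t)-q\le(1+\gamma)^{-\ell}/(1-t)$.

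Let $\mu_0$ be nondegenerate and $s=\max(R_{\mu_1}(\theta_0),q(\theta_0))$, which is below $1$ by Lemma~\ref{lem:rigid}. For products over any $N\ge1$ types, \eqref{eq:dom} and the bounds $b_s\ge s$ and $b_s-q\ge(1-s)s$ give
\begin{align*}
\Big|\prod R_{\mu_1}-\prod q\Big|\le2s^N\le\frac2{1-s}\Big(\prod b_s-\prod q\Big).
\end{align*}
For $N=0$, both differences vanish. Taking expectations over generation $\ell$ yields
\begin{align*}
\sup_\theta|R_{\mu_{\ell+1}}(\theta)-q(\theta)|\le\frac2{(1-s)^2}(1+\gamma)^{-\ell}.
\end{align*}

\subsubsection*{Case 2: $|\phi|$ is not constant and $q(\theta_0)=1$}
Since $\K\mu^*=\mu^*$, Lemma~\ref{lem:rigid} shows that $\mu^*$ is degenerate. As $\rho^*\ge0$, it is supported on $u=v$. Hence $\rho^*=1$ and $q\equiv1$. Every orbit satisfies $|R_{\mu_\ell}-1|\le2u_\ell\to0$ pointwise. Lemmas~\ref{lem:split} and~\ref{lem:tree} give $u_\ell(\theta_0)\le C/\ell$, and it remains to transfer this bound to $\theta_1$.

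Along the reference orbit, $2u_\ell(\theta)=\E|g_\theta(U)-g_\theta(V)|^2$. The map $z\mapsto z|z|^{-2i\xi/\alpha}$ is $(1+2|\xi|/\alpha)$-Lipschitz on $\mathbb C$ and sends $g_{(\xi,1)}(u)$ to $g_{\theta_1}(u)$. Therefore,
\begin{align*}
u_\ell(\theta_1)\le(1+2|\xi|/\alpha)^2\,u_\ell(\xi,1).
\end{align*}
Now let $\mu$ be uniform on $\{\pm1\}^2$. Its profile is $0$ on odd types and $1$ on the others, so $R_{\K\mu}(\theta_0)$ is the probability that $\theta_0$ has no odd child. This is below $1$ by Lemma~\ref{lem:rigid}. Thus, for some $K$ and $c>0$, type $\theta_0$ has a child $(\xi,1)$ with $|\xi|\le K$ with probability at least $c$. We conclude that $u_{\ell+1}(\theta_0)\ge c(1+2K/\alpha)^{-2}u_\ell(\theta_1)$, which gives the rate.

\subsubsection*{Case 3: $|\phi|$ is constant}
The theorem is trivial if $\phi$ is constant. Otherwise, $\phi$ takes both values $\pm1$, and $|\rho_1|<1$ by Lemma~\ref{lem:rigid}. For $\ell\ge1$, the profile of $\mu_\ell$ is $\rho_\ell$ on odd types and $1$ on the others. Hence $\rho_{\ell+1}=\E\rho_\ell^{N'}$, where $N'$ is the number of odd children of type $\theta_1$.

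We claim that $\Pp(N'=1)<1$. Suppose otherwise, and take $f=\phi$. Then $c_3[f]$ vanishes on triples of odd types, so the part of the continuous function $f_3$ that is odd in each variable is zero. Evaluating it at $(t,t,t)$ gives $F_-(3t)=3F_-(t)$, where $F_-$ is the odd part of $F$. Since $F$ is bounded, $F_-=0$. Then $f_k(-t)=f_k(t)$ for all $k$, which forces $N'$ to be even, a contradiction.

Let $\rho^*$ be the extinction probability of the single-type process with offspring law $N'$. If $\rho^*<1$, then $\Pp(N'\ge2)>0$, and the computation of Case~1 applies to this process with $s=\max(|\rho_1|,\rho^*)$. If $\rho^*=1$, then $|\rho_{\ell+1}-1|$ is at most twice the probability of survival to generation $\ell$, which is $O(1/\ell)$ by Lemma~\ref{lem:tree}.
\end{proof}

\end{document}
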